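\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}

\title[The value of a partial Hessian]{The Value of a Partial Hessian:\\ Optimal Rates for Sketched Newton-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Large-scale Newton-type methods, such as the Regularized Overestimated Newton (RON) method of Duan and Lyu, see only part of the Hessian. We determine how much this part can help. A method may sketch the Hessian of a convex quadratic by $M$ arbitrary, adaptively chosen linear measurements, and then evaluate $n$ gradients. We prove that if the sketch misses any fixed fraction of the Hessian's degrees of freedom, no randomized method improves on the worst-case order of accelerated gradient descent. If the Hessian has bounded Schatten $p$-norm with $p\le2$, the minimax error is $n^{-2}(n+\sqrt M)^{-1/p}$ up to logarithmic factors. For $p>2$ and polynomially large dimension it is of order $n^{-2-1/p}$, as if there were no sketch. The lower bounds come from an exact identity for Wishart matrices that survives conditioning on adaptive linear measurements. The upper bound comes from a Hessian overestimator that reads only entries and is applied through a polylogarithmic number of Hessian--vector products. With RON's budget of $dk$ entries in dimension $d$, it acts like an approximation of rank about $\sqrt{dk}$ instead of $k$.
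\end{abstract}

\maketitle

\section{Introduction}
Consider the problem
\[
\min_{\theta\in\R^d}f(\theta)
\]
for a smooth convex $f$ whose Hessian is too large to form. A common compromise between gradient descent and Newton's method is to look at a few rows, columns or random projections of the Hessian \cite{RSN,SSCN}. Duan and Lyu \cite{DL} recently gave a flexible framework of this kind. Building on Mishchenko's regularization \cite{Mish}, their \emph{Regularized Overestimated Newton} (RON) method iterates
\begin{equation}\label{eq:RON}
\theta_{t+1}=\theta_t-(\hat B_t+\lambda_tI)^{-1}\nabla f(\theta_t),\qquad
\hat B_t\succeq\nabla^2f(\theta_t),\quad \lambda_t=\sqrt{L_H\|\nabla f(\theta_t)\|},
\end{equation}
where $L_H$ is the Lipschitz constant of the Hessian. They build $\hat B_t$ from $O(dk)$ entries by $k$ steps of randomly pivoted Cholesky (RPC) \cite{RPC}. Their guarantees have a Newton-like phase followed by a first-order phase, and the speed of the latter is set by the overestimation error $\|\hat B_t-\nabla^2f(\theta_t)\|$.

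This raises two questions. Could a better sketch, used by a better algorithm, avoid the first-order phase? If not, what is the best rate that a given amount of Hessian information allows? Classical oracle bounds do not answer them, because here the method itself decides what to learn about the Hessian. We answer both questions for quadratic objectives, which isolate the first-order phase. The lower bounds then hold for every larger class, including that of \cite{DL}.

\subsection{Contribution}
Let $M$ be the number of scalar measurements of the Hessian and $n$ the number of gradients.
\begin{description}[style=unboxed,leftmargin=0.4cm]
\item[$\bullet$] (\emph{A partial Hessian does not help in the worst case}) Even if $M$ is $99\%$ of $d(d+1)/2$, every randomized method has error $\Omega(n^{-2})$ for $n\le cd$, and needs $\Omega(\min\{\sqrt\kappa,d\})$ gradients at large condition number $\kappa$ (Thm.~\ref{thm:core}).
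\item[$\bullet$] (\emph{A square-root law}) Under a Schatten $p$-norm bound with $p\le2$, the minimax error is $n^{-2}(n+\sqrt M)^{-1/p}$ up to logarithms. For $p>2$ the sketch is useless in high dimension (Thm.~\ref{thm:minimax}).
\item[$\bullet$] (\emph{An overestimator attaining the law}) From $\tilde O(s^2)$ entries we construct an implicit overestimator with error $O((s^{-1}\sum_{i>s}\sigma_i^2)^{1/2})$, where the $\sigma_i$ are the Hessian eigenvalues. It can be used in RON for general convex objectives (Thm.~\ref{thm:oracle}, Cor.~\ref{cor:RON}).
\end{description}

\subsection{Related works}
${}$

\noindent\textbf{Lower bounds for gradients and function values.}
Optimality of acceleration among deterministic gradient methods goes back to \cite{NY}. Randomized methods on quadratics were treated by Simchowitz \cite{Sim} and by Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}. We take the Wishart ensemble from \cite{BHSW}. Their proof uses that the unexplored part of the matrix is again Wishart after matrix--vector products, which fails for general measurements. Our substitute is a conditional form of the integration by parts behind the Stein--Haff identity \cite{Haff}. Dorn et al.\ \cite{Dorn} obtain tight bounds for exact function values. The case $M=0$ of Theorem~\ref{thm:core} overlaps with these works. What is new is the sketch, whose size may be of order $d^2$ while the gradients supply only $nd$ numbers.

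\noindent\textbf{Inexact and lazy Hessians.}
Optimal rates are known when an adversary supplies a Hessian with a prescribed error \cite{Aga,CLLLZ}, and near-optimal rates when the whole Hessian is supplied occasionally \cite{lazy}. These models do not say what error is achievable from a given amount of information.

\noindent\textbf{Spectral decay.}
Liu et al.\ \cite{Liu} found the gradient complexity of quadratics under Schatten norm bounds, up to logarithms. This corresponds to $M=0$ in Theorem~\ref{thm:minimax}. Our proof for $p>2$ hides a low-rank matrix in Gaussian noise, a device used for sketching lower bounds in \cite{LW,KW}.

\noindent\textbf{Low-rank approximation and preconditioning.}
Nystr\"om methods turn $M$ entries into an approximation of rank about $M/d$ \cite{MM,RPC,Epp}. Our upper bound adapts the multi-level sketched preconditioners of Derezi\'nski, Musco and Yang \cite{DMY} and Derezi\'nski and Sidford \cite{DS} to entry access. It uses ridge leverage scores \cite{CMM}, their estimation by random projection \cite{SS}, and successive halving of the ridge parameter \cite{KLMMS}. These tools are not ours, and the main contribution of this paper is the lower bounds. Table~\ref{tab} compares the rates.

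\begin{table}[h]
\caption{Error on quadratics with $\tr\nabla^2f\le1$ and $\|\theta_*\|\le1$ after $n$ gradients.}\label{tab}
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\emph{Method}&\emph{Hessian entries}&\emph{Error}\\\hline
RON with RPC, second phase \cite{DL}&$O(ndk)$&$O(n^{-1})$\\\hline
Conjugate gradients; see also \cite{Liu}&$0$&$O(n^{-3})$\\\hline
Preconditioning by Nystr\"om approximation \cite{MM}&$M\gg d$&$\tilde O(n^{-2}d/M)$\\\hline
\textbf{This paper} (upper and lower bound)&$M$&$\tilde\Theta\big(n^{-2}(n+\sqrt M)^{-1}\big)$\\\hline
\end{tabular}
\end{table}

\subsection{Notation}
The space $\Sym^d$ of symmetric matrices has inner product $\ip{A,B}=\tr(AB)$ and dimension $\bar d=d(d+1)/2$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix $A\succeq0$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and $\|A\|_{(p)}=(\sum_i\sigma_i^p)^{1/p}$. The orthogonal projector onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. A tilde over $O$ or $\Theta$ hides logarithmic factors.

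\subsection{Organization}
Section~\ref{sec:model} defines the methods considered and Section~\ref{sec:main} states the results. The lower bounds are proved in Sections~\ref{sec:core} and~\ref{sec:decay}. Section~\ref{sec:impl} gives the algorithm and the upper bounds.

\section{Methods with partial Hessian information}\label{sec:model}
A \emph{quadratic} is a function
\[
f(\theta)=\tfrac12\theta^\top A\theta-b^\top\theta,\qquad A\succeq0,\quad b\in\operatorname{range}A,
\]
with least-norm minimizer $\theta_*$ and minimum $f^*$. A \emph{measurement} returns $\ip{B,A}$ for a chosen $B\in\Sym^d$; reading an entry is a special case. A \emph{product} returns $Az$ for a chosen $z$. It amounts to $d$ measurements, and to one gradient once $b$ is known. All methods may be randomized, may choose each query as a measurable function of what they have seen, and have unlimited exact computation. They respect their query budgets on every input.

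\begin{definition}
An \emph{$(M,n)$-method} has two stages. In the first it does not know $b$, and makes products and at most $M$ measurements in any order. In the second it receives $b$, makes further products, and outputs $\hat\theta$. It makes at most $n$ products in total.
\end{definition}

This covers every method whose Hessian approximations are computed from the Hessian alone, since on a quadratic they can all be computed in advance. In particular, $n$ iterations of RON with RPC form an $(n(k+1)d,n)$-method. Randomized SVD, power iterations from random vectors and random subspace sketches also belong to the first stage. Quasi-Newton and Krylov updates belong to the second.

Some independence from $b$ is needed for general measurements, since otherwise $M$ of them simply provide $M/d$ more gradients. It is not needed in the following model, which allows gradient-based selection of coordinates.

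\begin{definition}
An \emph{$(s,n)$-submatrix method} knows $b$ and makes at most $n$ products. At any time it may add an index to a set $S$, initially empty, and read $A_{ij}$ for all $i,j\in S$. At the end $|S|\le s$.
\end{definition}

\section{Main results}\label{sec:main}
Throughout, $n\ge1$ and $M\ge0$ are integers. We state the first lower bound for the truncated error
\[
\gap_f(\theta)=\min\{f(\theta),f(0)\}-f^*\le f(\theta)-f^*.
\]

\begin{theorem}[Lower bound for arbitrary sketches]\label{thm:core}
For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $L,D>0$, $d\ge Cn$ and $M\le(1-\delta)\bar d$. For every $(M,n)$-method there is a quadratic on $\R^d$ with $\frac{L}{Cn^2}I\preceq A\preceq LI$ and $\|\theta_*\|\le D$ such that
\[
\E\gap_f(\hat\theta)\ge\frac1C\max\Big\{\frac{LD^2}{n^2},\ f(0)-f^*\Big\}.
\]
This remains true if each product, in either stage, may be exchanged for $d$ arbitrary measurements.
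\end{theorem}

With $M=\bar d$ the problem is solved exactly, so a positive $\delta$ is necessary. The hard instances are strongly convex and have constant Hessian. Hence neither Hessian smoothness nor a starting point close to the minimizer removes the first-order phase.

A sketch can therefore change the order of the error only under further structure. Spectral decay is the structure that low-rank methods are designed for. Let $\mathcal E_p(M,n)$ be the infimum over $(M,n)$-methods of the supremum of $\E f(\hat\theta)-f^*$ over quadratics on $\R^d$ with $\|A\|_{(p)}\le\tau$ and $\|\theta_*\|\le D$.

\begin{theorem}[Minimax rates under spectral decay]\label{thm:minimax}
For each $p\in(0,\infty)$ there are $c,C>0$, depending only on $p$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.8cm]
\item If $p\le2$ and $d\ge C(n+\sqrt M)$, then
\[
c\,\frac{\tau D^2}{n^2(n+\sqrt M)^{1/p}}\ \le\ \mathcal E_p(M,n)\ \le\ (\log d)^C\frac{\tau D^2}{n^2(n+\sqrt M)^{1/p}},
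\]
where the upper bound also requires $n\ge C\log^4d$. It is attained by a method whose measurements are entries. Both bounds also hold for $(\lfloor\sqrt M\rfloor,n)$-submatrix methods.
\item If $p>2$ and $d\ge(2n+2M)^C$, then
\[
c\,\tau D^2n^{-2-1/p}\le\mathcal E_p(M,n)\le C\tau D^2n^{-2-1/p}.
\]
This lower bound holds even if the method knows $b$ from the start.
\end{enumerate}
\end{theorem}

One case is left open. For $p\le2$, we do not know whether the lower bound in (i) holds for $M$ entries that are both chosen with knowledge of $b$ and scattered over many more than $\sqrt M$ rows.

The upper bound in (i) rests on the next result. For a possibly rectangular $X$ and $\rho>0$, put
\[
r_\rho(X)=\tr\big(XX^\top(XX^\top+\rho^2I)^{-1}\big).
\]

\begin{theorem}[Implicit overestimation]\label{thm:oracle}
Let $L,\rho>0$, $\lambda\ge0$, $\beta\in(0,1)$ and $1\le s\le d$ be given. Suppose $0\preceq A\preceq LI$ and $r_\rho(A)\le2s$, and put $\ell=\log\frac{2d(L+\rho+\lambda)}{\rho\beta}$. Algorithm~\ref{alg} makes $O(\ell^4)$ products and reads $O(s^2\ell^3)$ entries, all in one principal submatrix of order $O(s\ell^2)$. It returns a symmetric linear operator $P$ that can be applied with $O(\ell^2)$ products. With probability at least $1-\beta$,
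\[
P=(\hat B+\lambda I)^{-1}\quad\text{for some $\hat B$ with}\quad A+\tfrac12\rho I\preceq\hat B\preceq A+\tfrac32\rho I.
\]
Apart from the products, the arithmetic cost is $(s^3+d)\ell^{O(1)}$.
\end{theorem}

The hypothesis $r_\rho(A)\le2s$ holds whenever $\rho^2\ge s^{-1}\sum_{i>s}\sigma_i^2$. For $s\ge2k$ we have $\sigma_s\le\frac2s\sum_{i>k}\sigma_i$, so any positive $\rho\ge\frac{\sqrt2}{s}\sum_{i>k}\sigma_i$ is admissible. By comparison, the overestimator in \cite{DL} adds the trace of the RPC residual, and its error is at least $\sum_{i>k}\sigma_i$. Its $dk$ entries allow $s=\tilde\Theta(\sqrt{dk})$, and our error is then smaller by a factor of order $s$. The price is a polylogarithmic number of Hessian--vector products.

\begin{corollary}[RON for convex objectives]\label{cor:RON}
Let $f$ be convex with $L_H$-Lipschitz Hessian on $\R^d$, where $L_H>0$. Suppose that every $\theta$ with $f(\theta)\le f(\theta_0)$ is within distance $D$ of a minimizer and satisfies
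\[
\nabla^2f(\theta)\preceq LI,\qquad s^{-1}\textstyle\sum_{i>s}\sigma_i(\nabla^2f(\theta))^2\le\rho^2.
\]
Run \eqref{eq:RON} with Algorithm~\ref{alg}, at a cost of $\tilde O(s^2)$ entries and $\tilde O(1)$ Hessian--vector products per iteration. As long as its calls succeed, $\Delta_t=f(\theta_t)-f^*$ falls to any $\varepsilon<\Delta_0$ within
\[
O\Big(1+\sqrt{L_HD^3/\varepsilon}+\rho D^2/\varepsilon+\log\big(D\|\nabla f(\theta_0)\|/\varepsilon\big)\Big)
\]
iterations. If $\Delta_{t+1}\ge\frac\mu2\operatorname{dist}(\theta_{t+1},\arg\min f)^2$, then also $\Delta_{t+1}\le(1+\frac{\mu}{9\rho+6\lambda_t})^{-1}\Delta_t$.
\end{corollary}

\section{Lower bound for arbitrary sketches}\label{sec:core}
In this section we prove Theorem~\ref{thm:core}. A method that is too fast could be run on many right-hand sides with one sketch, and its outputs would capture the small eigenvalues of $A$. An exact identity shows that this is impossible until nearly all of $A$ has been measured.

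Fix an integer $4\le\nu\le d-1$. Let $A=GG^\top$ with $G\in\R^{d\times(d+\nu+1)}$ standard Gaussian. The density of $A$ on $\Sym^d$ is proportional to
\[
\varphi(A)=\det(A)^{\nu/2}e^{-\tr A/2}\,\mathbf 1\{A\succ0\}.
\]
Let $b\sim N(0,I)$ be independent of $A$, and put $v=A^{-1/2}b$ and $T=d/\nu$. Then $f(\theta)-f^*=\frac12\|A^{1/2}\theta-v\|^2$.

\begin{lemma}[Wishart estimates]\label{lem:wishart}
For $K\ge15$ and integers $1\le h<d$,
\begin{gather*}
\E\|A\|\le7d,\qquad \Pp\big(\|A^{-1}\|>Kd/\nu^2\big)\le15/K,\\
\E\|v\|^2=T,\qquad\E\|v\|^4\le4T^2,\qquad\E\textstyle\sum_{i\le d-h}\sigma_i(A)^{-1}\le d/h.
\end{gather*}
\end{lemma}
\begin{proof}
The norm $\|G\|$ has mean at most $(1+\sqrt2)\sqrt d$ and variance at most $1$ \cite{DaSz}, which gives the first bound. By \cite[Prop.~10.4]{HMT}, $\Pp(\|G^\dagger\|\ge\frac{e\sqrt{d+\nu+1}}{\nu+2}u)\le u^{-(\nu+1)}$ for $u\ge1$. Taking $u^2=K/15$ gives the second.

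The variable $\|v\|^2$ is distributed as a ratio $\chi^2_d/\chi^2_{\nu+2}$ of independent variables \cite[\S3.2]{Muir}. Its first two moments are $d/\nu$ and $\frac{d(d+2)}{\nu(\nu-2)}\le4T^2$. Finally, let $A'$ be a fixed principal submatrix of order $d-h$. By interlacing the last sum is at most $\tr (A')^{-1}$, whose mean is $(d-h)/(\nu+h)$ \cite[\S3.2]{Muir}.
\end{proof}

\begin{lemma}[Counting the unmeasured directions]\label{lem:identity}
Let $\F$ be generated by randomness independent of $A$ and by the results of $q$ adaptively chosen, linearly independent measurements. Let $\bar A=\E[A\mid\F]$. Then almost surely
\begin{equation}\label{eq:identity}
\E\big[\tr\big((\bar A-A)A^{-1}\big)\,\big|\,\F\big]=\frac{2(\bar d-q)}{\nu}.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the independent randomness. Gram--Schmidt does not change the information, so we may assume that the measurement matrices $B_1,\dots,B_q$ are orthonormal. Extend them measurably to an orthonormal basis of $\Sym^d$, and put $y_i=\ip{B_i,A}$. Each $B_i$ depends only on $y_1,\dots,y_{\min(i-1,q)}$. By Fubini's theorem and induction on the dimension, $A\mapsto y$ is a bijection preserving Lebesgue measure. So, given $\F$, the matrix $A$ has density proportional to $\varphi$ on the affine space $\mathcal S$ of matrices consistent with the measurements. This space has dimension $\bar d-q$ and contains $\bar A$.

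The vector field $A\mapsto A-\bar A$ is tangent to $\mathcal S$ and has divergence $\bar d-q$ there. Since $\nu\ge4$, the function $\varphi$ is $C^1$ on all of $\Sym^d$, and both $\varphi$ and $\nabla\varphi$ decay exponentially. Hence the divergence of $\varphi(A)(A-\bar A)$ integrates to zero over $\mathcal S$. Using $\nabla\log\varphi=\frac\nu2A^{-1}-\frac12I$, we get
\[
0=\bar d-q+\E\big[\ip{\tfrac\nu2A^{-1}-\tfrac12I,\ A-\bar A}\,\big|\,\F\big].
\]
The term containing $I$ vanishes because $\E[A-\bar A\mid\F]=0$, and \eqref{eq:identity} follows.
\end{proof}

The right side of \eqref{eq:identity} depends on the number of measurements, but not on their choice or their outcomes. To use it, for vectors $x_1,\dots,x_r$ let $\Pi_j$ project onto $\spn\{A^{1/2}x_1,\dots,A^{1/2}x_j\}$, with $\Pi_0=0$, and put
\[
R=A^{-1/2}(I-\Pi_r)A^{-1/2}\succeq0.
\]
This is the part of $A^{-1}$ that the vectors do not capture.

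\begin{lemma}[Known vectors capture little]\label{lem:deflate}
In the setting of Lemma~\ref{lem:identity}, suppose that all $x_j$ and $Ax_j$ are $\F$-measurable. Then $\E\tr R\ge2(\bar d-q)/(7d\nu)$.
\end{lemma}
\begin{proof}
We have $\bar Ax_j=Ax_j$, and the range of $A^{-1}-R$ is $\spn\{x_j\}$. Therefore
\[
\tr\big((\bar A-A)A^{-1}\big)=\tr\big((\bar A-A)R\big)\le\|\bar A\|\tr R.
\]
By \eqref{eq:identity}, $\E[\tr R\mid\F]\ge2(\bar d-q)/(\nu\|\bar A\|)$. Two applications of Jensen's inequality give $\E\|\bar A\|^{-1}\ge1/\E\|A\|\ge1/(7d)$.
\end{proof}

\begin{lemma}[Accurate solutions capture much]\label{lem:many}
Let $\alpha\ge1$ be an integer with $\alpha\nu<d$, and let $r=\alpha^3\nu$. Run a method with the same $A$ and the same random seed on independent copies $b_1,\dots,b_r$ of $b$. If $x_1,\dots,x_r$ are its outputs, then
\[
\E\tr R\le2\,\E\gap_f(\hat\theta)+6T/\alpha,
\]
where the expectation on the right is over $A$, $b$ and the seed.
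\end{lemma}
\begin{proof}
Let $v_j=A^{-1/2}b_j$, and write $\Pi_j-\Pi_{j-1}=w_jw_j^\top$. The nonzero $w_j$ are orthonormal. Since $b_j$ is independent of $(A,\Pi_{j-1})$ and $\Pi_{j-1}\preceq\Pi_r$,
\begin{equation}\label{eq:split}
\E\tr R\le\E\|(I-\Pi_{j-1})v_j\|^2=\E\|(I-\Pi_j)v_j\|^2+\E\ip{w_j,v_j}^2.
\end{equation}
The range of $\Pi_j$ contains both $0$ and $A^{1/2}x_j$, so the first term on the right is at most $2\E\gap_f(\hat\theta)$.

For the second term, let $Q$ project onto the eigenvectors of the $h=\alpha\nu$ smallest eigenvalues of $A$. Then
\[
\ip{w_j,v_j}^2\le2\|Qw_j\|^2\|v_j\|^2+2\|(I-Q)v_j\|^2,\qquad\sum_j\|Qw_j\|^4\le\sum_j\|Qw_j\|^2\le h.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:wishart} give
\[
\frac1r\sum_{j=1}^r\E\ip{w_j,v_j}^2\le\frac2r\sqrt h\sqrt{4rT^2}+\frac{2d}h=\frac{6T}\alpha.
\]
Averaging \eqref{eq:split} over $j$ finishes the proof.
\end{proof}

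\begin{proof}[\textbf{Proof of Theorem~\ref{thm:core}}]
Set
\[
\alpha=\Big\lceil\frac{168}\delta\Big\rceil,\qquad\nu=\Big\lfloor\frac{\delta d}{4\alpha^3(n+1)}\Big\rfloor,\qquad r=\alpha^3\nu,\qquad K=23\Big(\frac{112}\delta\Big)^2.
\]
If $C$ is large, then $\nu\ge4$ and $T\le16\alpha^3n/\delta$. Also $\alpha\nu<d$. Multiplying $A$ and $b$ by fixed positive constants maps methods to methods, so we may assume $L=Kd$ and $D^2=K^2T^3/d$.

Perform the $r$ runs of Lemma~\ref{lem:many}, and then query $Ax_1,\dots,Ax_r$. The runs have the same first stage, so in total they use at most
\[
q=M+r(n+1)d\le(1-\delta)\bar d+\delta d^2/4
\]
measurements. Drop the redundant ones and add new ones until exactly $q$ are linearly independent. Since $\bar d-q\ge\delta d^2/4$, Lemmas~\ref{lem:deflate} and~\ref{lem:many} yield
\[
\frac{\delta T}{14}\le\E\tr R\le2\E\gap_f(\hat\theta)+\frac{\delta T}{28}.
\]
Thus $\E\gap_f(\hat\theta)\ge\delta T/56$.

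Let $\Omega$ be the event that $\|A\|\le Kd$, $\|A^{-1}\|\le Kd/\nu^2$ and $\|v\|^2\le KT$. By Lemma~\ref{lem:wishart} and Markov's inequality, $\Pp(\Omega^c)\le23/K$. Since $\gap_f\le\|v\|^2/2$, the contribution of $\Omega^c$ to the expected gap is at most $T\sqrt{23/K}=\delta T/112$. Hence some fixed $(A,b)\in\Omega$ has expected gap at least $\delta T/112$ over the seed. This instance satisfies
\[
\frac{L}{K^2T^2}I\preceq A\preceq LI,\qquad\|\theta_*\|^2\le\|A^{-1}\|\|v\|^2\le D^2,\qquad f(0)-f^*\le\frac{KT}2.
\]
Finally $T=LD^2/(K^3T^2)$ and $T\le16\alpha^3n/\delta$, which gives all the assertions. Products were used only through their count as $d$ measurements each.
\end{proof}

\section{Lower bounds under spectral decay}\label{sec:decay}
We now prove the lower bounds in Theorem~\ref{thm:minimax} by embedding an instance of smaller dimension $m$. Let $C_0\ge4$ be an integer constant for Theorem~\ref{thm:core} with $\delta=1/2$.

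\begin{proof}[\textbf{Proof of the lower bound in (i) for $(M,n)$-methods}]
Take $m=C_0(n+\lceil\sqrt M\rceil)\le d$. Padding with zeros turns a method on $\R^d$ into one on $\R^m$. Since $M\le m(m+1)/4$, Theorem~\ref{thm:core} applies with $L=\tau m^{-1/p}$, and its instance has $\|A\|_{(p)}\le\tau$.
\end{proof}

The other two proofs use a random embedding. Let $h(w)=\frac12w^\top Hw-b_0^\top w$ be a quadratic on $\R^m$ with $\|H\|\le1$ and $\|w_*\|\le1$, so that $0\le\gap_h\le1/2$. Let $X\in\R^{d\times m}$ have independent $N(0,1/d)$ entries. We use two standard facts.
\begin{enumerate}[label=(G\arabic*),leftmargin=1.1cm]
\item If $d\ge16m$, all singular values of $X$ lie in $[1/2,2]$ with probability at least $1-2e^{-d/32}$ \cite{DaSz}.
\item Suppose that $Xv$ and $X^\top y$ are revealed for adaptively chosen vectors spanning $V\subset\R^m$ and $Y\subset\R^d$. Then $P_Y^\perp XP_V^\perp$ is conditionally distributed as $P_Y^\perp X'P_V^\perp$, where $X'$ is an independent copy of $X$.
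\end{enumerate}

\begin{proof}[\textbf{Proof of the lower bound in (i) for submatrix methods}]
Take an $(s,n)$-submatrix method and $m=C_0(n+s+1)$. We simulate it on $f(\theta)=h(X^\top\theta)$, for which $A=XHX^\top$ and $b=Xb_0$.

In its first stage the simulator draws $\Gamma\in\R^{m\times(n+s+1)}$ with independent $N(0,1/d)$ entries and measures $H\Gamma$. This takes at most $m^2/4$ measurements. In the second stage it generates $X$ on demand, using (G2). For a new unit vector $y\perp Y$, the part $P_VX^\top y$ is already determined. The simulator sets $P_V^\perp X^\top y=P_V^\perp\gamma$, where $\gamma$ is the next unused column of $\Gamma$. New vectors $Xv$ are generated from fresh randomness, and whenever $v$ is added to $V$ the simulator queries $Hv$. Thus $X$ has the correct law, we always have $X^\top Y\subset V+\operatorname{range}\Gamma$, and $H$ is known on that space.

The simulator first generates $b=Xb_0$. For a product it generates $w=X^\top z$, computes $Hw$, and generates $X(Hw)=Az$. For a new index $i$ it generates $X^\top e_i$, after which the requested entries $(X^\top e_i)^\top H(X^\top e_j)$ are known. It outputs $X^\top\hat\theta$. It has used at most $n+1$ products, so Theorem~\ref{thm:core} supplies $h$ with $\E\gap_h(X^\top\hat\theta)\ge1/(4C_0n^2)$.

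On the event in (G1) we have $f^*=h^*$, $\|A\|_{(p)}\le4m^{1/p}$ and $\|\theta_*\|\le2$. For $d\ge C(n+s)$, the complement contributes at most half of the last lower bound. So some fixed $X$ in this event gives expected error at least $1/(8C_0n^2)$. Rescaling to $\tau$ and $D$ proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in (ii)}]
Take a method that knows $b$ and makes $M$ measurements and $n$ products in any order. Put $m=C_0(2n+1)$ and $a=d^{-1/p}$. Let $W\in\Sym^d$ be independent of $X$, with density proportional to $e^{-d\|W\|_F^2/4}$. Then $\Pp(\|W\|>3)\le2e^{-d/4}$ \cite{DaSz}. The instance is
\[
A=\Phi(H)+4aI+aW,\qquad b=Xb_0,\qquad\text{where}\quad\Phi(H)=XHX^\top-\frac{\tr H}{d}I.
\]

\emph{Step 1: a simulation.} Let $Z_t$ be the span of the vectors multiplied in the first $t$ queries. Let $\mathcal V_t\subset\Sym^d$ be spanned by the measurement matrices so far and by
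\[
\mathcal Z_t=\spn\{zu^\top+uz^\top:z\in Z_t,\ u\in\R^d\}.
\]
Let $\mathcal P_t$ project onto $\mathcal V_t\cap\mathcal V_{t-1}^\perp$. The new information in the $t$-th answer is exactly $\mathcal P_tA$. Put
\[
V_t=\spn\{b_0\}+X^\top Z_t+HX^\top Z_t,\qquad H_t'=P_{V_t}^\perp HP_{V_t}^\perp,\qquad H_t=H-H_t'.
\]
The simulator draws $X$ and $W$, answers with $\mathcal P_t(\Phi(H_t)+4aI+aW)$, and outputs $X^\top\hat\theta$. It needs $H$ only on $V_t$, so it is a $(0,2n+1)$-method. By Theorem~\ref{thm:core} we can fix $h$ such that $\E\gap_h(X^\top\hat\theta)\ge1/(9C_0n^2)$ in the simulation.

Given $X$, the seed and the earlier answers, the real and simulated answers are isotropic Gaussians of variance $2a^2/d$. Their means differ by $\mathcal P_t\Phi(H_t')$. By the chain rule, the divergence of the simulated law of $(X,\text{seed},\text{answers})$ from the real law is
\begin{equation}\label{eq:KL}
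\mathrm{KL}=\frac d{4a^2}\sum_{t=1}^{M+n}\E\|\mathcal P_t\Phi(H_t')\|_F^2,
\end{equation}
with expectations taken in the simulation.

\emph{Step 2: the simulation sees little of $X$.} Fix $W$ and the seed. Let $Y_t$ be spanned by $Z_t$ and all $BXv$, where $v\in V_t$ and $B$ is one of the measurement matrices so far. Then $\dim Y_t\le J:=n+M(2n+1)$.

Reveal $X$ gradually, starting with $Xb_0$. At query $t$, first reveal $X^\top z$ if the query is a product; this determines $V_t$. Then reveal $X$ on $V_t$, and then $X^\top$ on $Y_t$. These data determine the simulated answer. Indeed, for $z\in Z_t$ we have $XH_tX^\top z=X(HX^\top z)$ with $HX^\top z\in V_t$. Also $H_t=P_{V_t}H+P_{V_t}^\perp HP_{V_t}$, so $\ip{B,XH_tX^\top}$ is a function of $X^\top BXP_{V_t}$. Hence (G2) applies at every step.

Write $XP_{V_t}^\perp=U+\tilde X$, where $U=P_{Y_t}XP_{V_t}^\perp$ is revealed and $\tilde X$ is the conditionally Gaussian part. Take an orthonormal basis $y_j$ of $Y_t$ in the order of revelation. Each $\|U^\top y_j\|$ is at most the norm of the part of $X^\top y_j$ that was new when revealed. That part is a conditionally centered Gaussian in $\R^m$ with covariance at most $I/d$. Therefore
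\[
\E\|U\|_F^2\le Jm/d,\qquad(\E\|U\|_F^4)^{1/2}\le\sqrt3\,Jm/d.
\]

\emph{Step 3: bounding the divergence.} Since $H_t'X^\top Z_t=0$, the projection of $\Phi(H_t')$ onto $\mathcal Z_t$ is $-\frac{\tr H_t'}dP_{Z_t}$, of squared norm at most $nm^2/d^2$. The space $\mathcal V_t\cap\mathcal Z_t^\perp$ has dimension at most $M$ and is determined by the revealed data. For a member $B$ of an orthonormal basis of it,
\begin{multline*}
\ip{B,\Phi(H_t')}=\ip{B,UHU^\top}+2\ip{B,UH\tilde X^\top}\\
+\Big\langle B,\tilde XH\tilde X^\top-\frac{\tr H_t'}dP_{Y_t}^\perp\Big\rangle-\frac{\tr H_t'}d\ip{B,P_{Y_t}}.
\end{multline*}
The first term is at most $\|U\|_F^2$ in absolute value, and the last is at most $m\sqrt J/d$. The middle two are conditionally centered, with conditional variances at most $4\|U\|_F^2/d$ and $2\|H\|_F^2/d^2\le2m/d^2$. So the sum has $L^2$ norm at most $7Jm/d$. Using $M+n\le J$ in \eqref{eq:KL}, we obtain
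\[
\mathrm{KL}\le13J^4m^2/(a^2d)=13J^4m^2d^{-(1-2/p)}.
\]
Since $p>2$ and $d\ge(2n+2M)^C$ with $C$ large, Pinsker's inequality gives $\E\gap_h(X^\top\hat\theta)\ge1/(10C_0n^2)$ in the real run.

\emph{Step 4: the real instance is admissible.} We have $f(\theta)=h(X^\top\theta)+\frac12\theta^\top N\theta$ with $N=4aI+aW-\frac{\tr H}dI$. Suppose that $\|W\|\le3$ and the event in (G1) holds. Since $m/d\le a/2$, we have $\frac a2I\preceq N\preceq7aI$. Some $\theta$ with $\|\theta\|\le2$ satisfies $X^\top\theta=w_*$, so $f^*\le h^*+14a$. It follows that
\[
\|\theta_*\|^2\le56,\qquad f(\hat\theta)-f^*\ge\gap_h(X^\top\hat\theta)-14a,\qquad\|A\|_{(p)}\le4m^{1/p}+7.
\]
For large $C$, both $14a$ and the probability of the excluded event are at most $1/(40C_0n^2)$. Hence some fixed admissible $(X,W)$ gives expected error at least $1/(20C_0n^2)$. Rescale, and recall that $m=O(n)$.
\end{proof}

\section{Detailed implementation and upper bounds}\label{sec:impl}
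The algorithm samples columns of $A$ but never reads them, because multiplying by them costs one product. It then samples rows of those columns and reads only the intersection.

Call a symmetric operator $P$ a \emph{$K$-inverse} of $N\succ0$ if $K^{-1}N^{-1}\preceq P\preceq KN^{-1}$. The following three routines are standard; see \cite{DS,CMM,SS}.

\begin{lemma}\label{lem:tools}
Let $N=XX^\top+\gamma^2I$ with $\gamma>0$, and let $P$ be a $K$-inverse of $N$, where $K=O(1)$. Count each application of $P$, $X$ or $X^\top$ as one operation.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.8cm]
\item \textup{(Refine)} For $\eta\in(0,1)$, a symmetric $P'$ with $(1-\eta)N^{-1}\preceq P'\preceq N^{-1}$ can be applied in $O(\log(2/\eta))$ operations.
\item \textup{(Transpose)} Given $\chi\ge\|X\|/\gamma$, a $2$-inverse of $X^\top X+\gamma^2I$ can be applied in $O(\log(2+\chi))$ operations.
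\item \textup{(Sample)} Let $r\ge\max\{1,r_\gamma(X)\}$, let $d'$ bound both dimensions of $X$, and put $\ell'=\log(2d'/\beta')$. In $O(\ell')$ operations one can draw a matrix $S$ with $O(r\ell')$ columns, each a multiple of a coordinate vector, such that with probability at least $1-\beta'$,
\[
\tfrac12N\preceq XSS^\top X^\top+\gamma^2I\preceq\tfrac32N,\qquad r_\gamma(XS)=O(r).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $P'=K^{-1}\sum_{j<J}(I-PN/K)^jP$. Then $N^{1/2}P'N^{1/2}=I-(I-N^{1/2}PN^{1/2}/K)^J$, so $J=\lceil K^2\log(1/\eta)\rceil$ suffices.

(b) Let $N'=X^\top X+\gamma^2I$. By the Woodbury identity, $(N')^{-1}=\gamma^{-2}(I-X^\top N^{-1}X)$. Replacing $N^{-1}$ by $P'$ adds a positive semidefinite matrix that is at most $\eta\gamma^{-2}X^\top N^{-1}X\preceq\eta\chi^2(N')^{-1}$. Take $\eta=1/(2+\chi^2)$.

(c) The columns $x_i$ of $X$ have scores $l_i=x_i^\top N^{-1}x_i$, which sum to $r_\gamma(X)$. With $F=[X,\ \gamma I]$, the number $\|F^\top Px_i\|^2=x_i^\top PNPx_i$ is within a factor $K^2$ of $l_i$. A normalized Gaussian matrix $\Gamma$ with $O(\ell')$ rows preserves all these squared norms within a factor $2$, with probability at least $1-\beta'/2$. Compute $\Gamma F^\top PX$ row by row, and let the probabilities $\pi_i$ be proportional to its squared column norms (uniform if all vanish). Then $l_i\le u\pi_i$ with $u=4K^4r$.

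Draw $q=O(u\ell')$ independent indices from $\pi$, and let $S$ have the corresponding columns $e_i/\sqrt{q\pi_i}$. The random vector $N^{-1/2}x_i/\sqrt{\pi_i}$ has squared norm at most $u$ and second moment $N^{-1/2}XX^\top N^{-1/2}\preceq I$. The matrix Bernstein inequality \cite{Tropp} shows that its empirical second moment deviates by at most $1/2$ in norm, with probability at least $1-\beta'/2$. This is the first claim. It implies $r_\gamma(XS)\le2\tr(S^\top X^\top N^{-1}XS)\le2u$.
\end{proof}

\begin{algorithm}[h]
\caption{Implicit Hessian overestimation from a submatrix}\label{alg}
\begin{algorithmic}[1]
\State $J\gets\max\{0,\lceil\log_2\frac L{\rho+\lambda}\rceil\}$, \quad $\gamma\gets2^J(\rho+\lambda)$, \quad $Q\gets\gamma^{-2}I$
\For{$j=1,\dots,J$}
\State $\gamma\gets\gamma/2$
\State $S\gets$ \textsc{Sample} for $X=A$, using $Q$; write $F=AS$ (never formed)
\State $Q'\gets$ \textsc{Transpose} for $X=F$, using $Q$
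\State $S'\gets$ \textsc{Sample} for $X=F^\top$, using $Q'$
\State read $W=(S')^\top AS$ and compute $Q''=(W^\top W+\gamma^2I)^{-1}$
\State $Q\gets$ \textsc{Transpose} for $X=F^\top$, using $Q''$
\EndFor
\State with $B=A+\gamma I$, \textsc{Refine} $Q$ as an inverse of $B^2$ to accuracy $\eta=\rho^2/(4(L+\gamma)^2)$
\State \textbf{output} $P=\frac12(BQ+QB)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oracle}}]
Give each call to \textsc{Sample} failure probability $\beta/(2J)$, and suppose that all calls succeed. We claim that, before and after each pass of the loop, $Q$ is a $4$-inverse of $A^2+\gamma^2I$ that costs $O(\ell)$ products. Initially this holds because $\gamma\ge L$.

After line 3, $Q$ is a $16$-inverse and $r_\gamma(A)\le2s$. After line 4, $Q$ is a $32$-inverse of $FF^\top+\gamma^2I$. Moreover $r_\gamma(F^\top)=r_\gamma(F)=O(s)$ and $\|F\|^2\le\frac32(L^2+\gamma^2)$. So $Q'$ is a $2$-inverse of $F^\top F+\gamma^2I$ and costs $O(\ell^2)$ products. By line 6, the explicit matrix $Q''$ is also a $2$-inverse of $F^\top F+\gamma^2I$. Line 8 therefore gives a $2$-inverse of $FF^\top+\gamma^2I$, which is a $4$-inverse of $A^2+\gamma^2I$. It does not call the previous $Q$, so it costs $O(\ell)$ products. This proves the claim.

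There are $O(\ell)$ passes. Each makes $O(\ell^3)$ products, samples $O(s\ell)$ indices, and reads and inverts a matrix of that order. The stated costs follow. Sample sizes and iteration counts are fixed in advance, so these costs hold on failure too.

At the end $\gamma=\rho+\lambda$ and $A^2+\gamma^2I\preceq B^2\preceq2(A^2+\gamma^2I)$, so $Q$ is an $8$-inverse of $B^2$. Refinement needs only products with $B^2$, and gives $Q=B^{-1}(I-E)B^{-1}$ with $0\preceq E\preceq\eta I$. Thus $\|P-B^{-1}\|\le\eta/\rho$ and
\[
\|B^{1/2}PB^{1/2}-I\|\le\frac{\rho}{4(L+\gamma)}\le\frac14.
\]
Hence $P\succ0$ and $\|P^{-1}-B\|\le\rho/2$. Take $\hat B=P^{-1}-\lambda I$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorem~\ref{thm:minimax}}]
Let $\pi_j(x)=(-1)^jT_{2j+1}(\sqrt x)/((2j+1)\sqrt x)$, where $T_{2j+1}$ is the Chebyshev polynomial. Then $\pi_j$ has degree $j$, $\pi_j(0)=1$, and $x\pi_j(x)^2\le(2j+1)^{-2}$ on $[0,1]$.

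With $n$ products, conjugate gradients has error at most $\frac12D^2\max_i\sigma_i\pi(\sigma_i)^2$ for every polynomial $\pi$ of degree at most $n$ with $\pi(0)=1$. Put $h=\lfloor n/2\rfloor$. If $\sigma_{h+1}=0$ the error is zero. Otherwise take $\pi(x)=\pi_{n-h}(x/\sigma_{h+1})\prod_{i\le h}(1-x/\sigma_i)$. Since $\sigma_{h+1}\le\tau(h+1)^{-1/p}$, the error is $O(\tau D^2n^{-2-1/p})$. This proves (ii), and also (i) when $\sqrt M\le n$.

Now let $p\le2$ and $\sqrt M>n\ge C\log^4d$. Take $s=\lfloor c\sqrt M/\log^2d\rfloor\ge1$ and $\rho=\tau s^{-1/p}$. Because $p\le2$,
\[
r_\rho(A)\le\sum_i\min\{1,\sigma_i^2/\rho^2\}\le\sum_i(\sigma_i/\rho)^p\le s.
\]
Apply Theorem~\ref{thm:oracle} with $L=\tau$, $\lambda=0$ and $\beta=d^{-2-1/p}$. Then $\ell=O(\log d)$, and for small $c$ the submatrix has order at most $\sqrt M$. The remaining products suffice to minimize $f$ over $\spn\{(PA)^jPb:0\le j<t\}$ with $t=\Omega(n/\ell^2)$.

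On success, $K=\hat B^{-1/2}A\hat B^{-1/2}$ has spectrum in $[0,1]$. Put $y=\hat B^{1/2}\theta_*$. The residual polynomial $(1-x)\pi_{t-1}(x)$ bounds the error by
\[
\tfrac12y^\top K(I-K)^2\pi_{t-1}(K)^2y\le\frac{y^\top(I-K)y}{2(2t-1)^2}=\frac{\theta_*^\top(\hat B-A)\theta_*}{2(2t-1)^2}\le\frac{\rho D^2}{t^2}.
\]
On failure the error is at most $f(0)-f^*\le\tau D^2$, and $\beta\tau\le\rho/n^2$. Substituting $\rho$ and $t$ proves (i).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:RON}}]
We follow the step-counting argument of \cite{Mish,DL}. Let $g_t=\|\nabla f(\theta_t)\|$, $u=\theta_{t+1}-\theta_t$ and $E=\hat B_t+\lambda_tI-\nabla^2f(\theta_t)$. Then $(\frac12\rho+\lambda_t)I\preceq E\preceq(\frac32\rho+\lambda_t)I$ and $\|u\|\le g_t/(\frac12\rho+\lambda_t)$, so $L_H\|u\|\le\lambda_t$. Taylor's theorem gives
\[
\Delta_t-\Delta_{t+1}\ge u^\top Eu-\tfrac{L_H}6\|u\|^3\ge\tfrac56u^\top Eu,\qquad
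g_{t+1}\le\|Eu\|+\tfrac{L_H}2\|u\|^2\le\tfrac32\|Eu\|.
\]
So the iterates stay in the initial level set, $g_{t+1}\le9g_t$, and
\begin{equation}\label{eq:progress}
g_{t+1}^2\le3(\tfrac32\rho+\lambda_t)(\Delta_t-\Delta_{t+1}).
\end{equation}

Call a step steady if $g_{t+1}\ge g_t/9$. By \eqref{eq:progress}, a steady step lowers $\Delta_t$ by at least $g_t^2/(243(\frac32\rho+\sqrt{L_Hg_t}))$. This increases with $g_t$, and $g_t\ge\Delta_t/D$ by convexity. Hence $O(\rho D^2/x+\sqrt{L_HD^3/x})$ steady steps start with $\Delta_t\in(x,2x]$. Summing over $x=2^j\varepsilon$ bounds the number of steady steps. If $\Delta_t>\varepsilon$ after $i$ steady steps and $i'$ other steps, then $\varepsilon/D<g_t\le9^{i-i'}g_0$. Thus $i'\le i+\log_9(Dg_0/\varepsilon)$, which proves the iteration bound.

Finally, quadratic growth at $\theta_{t+1}$ and convexity give $g_{t+1}^2\ge\mu\Delta_{t+1}/2$. Inserting this in \eqref{eq:progress} gives the stated contraction.
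\end{proof}

\end{document}
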